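\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle\!\langle #1\rangle\!\rangle}

\title{The fastest fermions in a hard box: Painlev\'e VI, Fr\'echet statistics\\ and a logarithmic law at the Fermi surface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the momenta of non-interacting fermions at zero temperature in a hard box. The box is any bounded Lipschitz domain in dimension $d\ge1$, with any bounded potential inside. We determine the cumulant generating function of the number of fermions with momentum larger than $sk_F$, to leading order at large Fermi momentum $k_F$ and uniformly in $s\geq1$. It depends on the box only through the area of the wall, and it is built from a Painlev\'e VI tau function. For $d=1$ the largest momentum does not concentrate: $p_{\max}/k_F$ converges to a universal Painlev\'e VI distribution. For $d\geq2$ it is of order $k_F^{(d+2)/3}$ and follows the Fr\'echet law of index $3$, and we obtain the exact exponential rate of $\Prob(p_{\max}\le sk_F)$ for every $s>1$. At the Fermi surface, $s=1$, we prove a trace formula of Widom type, of order $k_F^{d-1}\ln k_F$. As a by-product, the remainder in Weyl's law for the Dirichlet eigenvalues of a bounded Lipschitz domain is $o(k_F^{d-1}\ln k_F)$.
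\end{abstract}

\tableofcontents

\section{Introduction and main results}

\subsection{General introduction and motivations}

Cold Fermi gases can be held in optical boxes with steep walls, and their momenta can be measured after the box is switched off \cite{Mukherjee,Hueck}. In the textbook picture of an ideal gas at zero temperature, these momenta fill the ball $|p|\le k_F$. A trapped gas, however, is not in an eigenstate of the momenta, and some of its fermions are found outside this ball. How many are there, and how fast is the fastest?

For smooth traps such questions belong to the theory of the soft edge \cite{review,DL}. In a one-dimensional harmonic well the momenta, like the positions, are distributed as the eigenvalues of a matrix from the Gaussian Unitary Ensemble. The largest one follows the Tracy--Widom law, which is governed by the Painlev\'e II equation. Wells with a flatter bottom give multicritical versions of this law \cite{multi}, and the isotropic harmonic well in $d\ge2$ gives the Gumbel law \cite{farthest}. In all these cases $p_{\max}/k_F\to1$.

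Lacroix-A-Chez-Toine, Le Doussal, Majumdar and Schehr \cite{LLMS,EPL} showed that a hard wall creates a different universality class in position space. Near a smooth wall, the correlation kernel is obtained from the bulk kernel by the method of images,
\begin{equation}\label{images}
K^{\rm e}_d(x,y)=K^{\rm b}_d(|x-y|)-K^{\rm b}_d(|x-y^T|),
\end{equation}
where $y^T$ is the reflection of $y$ in the tangent plane. Their paper \cite{LLMS} ends with two questions about this class: its extreme value statistics, and its structure in phase space. The fermion closest to the wall is discussed in \cite{EPL}. De Bruyne et al.\ \cite{Wigner} later computed the Wigner function for the interval and the ball, and found that the mean momentum density has a $p^{-4}$ tail far beyond $k_F$. To our knowledge, the law of the largest momentum and the counting statistics beyond $k_F$ have not been determined, even for the interval.

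Here we determine both, in every dimension and for every Lipschitz box. The result does not follow from a Fourier transform of \eqref{images}, because momentum is not a local observable. Resolving $|p|-k_F$ with precision $\delta\ll k_F$ probes distances of order $1/\delta$. Over such distances a curved or rough wall can depart from its tangent plane by many wavelengths, so that \eqref{images} no longer applies. We express the momentum statistics through operators on the wall, and test these operators on narrow beams which meet the wall only within a few wavelengths of one point. This shows that almost all of a Lipschitz wall acts as a flat mirror, at every scale between the wavelength and the size of the box.

\subsection{Main results}

We set $\hbar=2m=1$. Throughout, $\D\subset\R^d$ is a bounded Lipschitz domain, with outer normal $\nu$, surface measure $dS$ and wall area $|\partial\D|$. The potential $V$ inside is bounded and measurable, and the zero of energy is chosen so that $V\geq0$. All Dirichlet eigenstates of $-\Delta+V$ with energy at most $k_F^2$ are filled, and $N$ is their number. The momenta $p_1,\dots,p_N\in\R^d$ are distributed according to the squared modulus of the Fourier transform of the Slater determinant. We study
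\[
p_{\max}=\max_i|p_i|,\qquad n(s)=\#\{i:\ |p_i|>sk_F\},
\]
as $k_F\to\infty$ with $\D$ and $V$ fixed.

Let $\Omega_d$ be the volume of the unit ball in $\R^d$. The number of propagating channels on the wall is
\[
N_w=\Omega_{d-1}\,|\partial\D|\,\Big(\frac{k_F}{2\pi}\Big)^{d-1}.
\]
For $d=1$ the box is an interval, $N_w=2$, and an integral over $\R^{d-1}$ means evaluation at $0$.

\subsubsection{A universal formula beyond the Fermi sphere}

Let $\K_t$, for $0<t<1$, be the operator on $L^2(0,t)$ with kernel
\begin{equation}\label{kernel}
\K(v,v')=\frac{(vv')^{1/4}}{\pi^2}\,\frac{\varphi(v)-\varphi(v')}{v-v'},\qquad \varphi(v)=\frac{\artanh\sqrt v}{\sqrt v}.
\end{equation}
We will see that it is trace class and that $0\le\K_t\le\frac12$. For $\zeta\ge0$ and $s>1$ define
\begin{equation}\label{Psi}
\tau(t;\zeta)=\det\big(1+(\zeta-1)\K_t\big),\qquad
\Psi_d(s;\zeta)=\frac1{\Omega_{d-1}}\int_{|\eta|<1}\ln\tau\Big(\frac{1-\eta^2}{s^2-\eta^2};\zeta\Big)\,d^{d-1}\eta .
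\end{equation}

\begin{theorem}\label{th:main}
Let $d\ge1$, and fix $\zeta>0$ with $\zeta\ne1$. As $k_F\to\infty$, uniformly in $s\ge1$,
\begin{equation}\label{main}
\ln\big\langle\zeta^{\,n(s)}\big\rangle=(1+o(1))\,N_w\,\Psi_d(s+k_F^{-1};\zeta).
\end{equation}
Moreover, for every $s_0>1$, uniformly in $s\ge s_0$,
\begin{equation}\label{mainmax}
\ln\Prob(p_{\max}\le sk_F)=(1+o(1))\,N_w\,\Psi_d(s;0).
\end{equation}
\end{theorem}

No assumption is made on the billiard dynamics in $\D$, and corners are allowed. The next three theorems describe the regimes contained in this formula.

\subsubsection{One dimension: a Painlev\'e VI distribution}

\begin{theorem}\label{th:pvi}
Let $\zeta\geq0$, $\zeta\neq1$. The function $\sigma(t)=t(t-1)\,\partial_t\ln\tau(t;\zeta)$ satisfies the $\sigma$-form of Painlev\'e VI,
\begin{equation}\label{pvi}
\big(t(1-t)\sigma''\big)^2=\big(\sigma+(1-t)\sigma'\big)\Big[\tfrac14\big(\sigma+(1-t)\sigma'\big)+4\sigma'(t\sigma'-\sigma)\Big].
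\end{equation}
With the convention $\arccos^2\zeta=-\operatorname{arccosh}^2\zeta$ for $\zeta>1$,
\begin{equation}\label{tauas}
\ln\tau(t;\zeta)\sim(\zeta-1)\frac{2\,t^{3/2}}{9\pi^2}\quad(t\to0),\qquad
\ln\tau(t;\zeta)\sim\frac{\arccos^2\zeta}{4\pi^2}\,\ln(1-t)\quad(t\to1).
\end{equation}
For $d=1$, the ratio $p_{\max}/k_F$ converges in law to the distribution on $(1,\infty)$ with distribution function
\[
\mathcal F(s)=\tau(s^{-2};0)^2 .
\]
It satisfies $\mathcal F(s)=(s-1)^{1/8+o(1)}$ as $s\to1$, and $1-\mathcal F(s)\sim\frac{4}{9\pi^2s^3}$ as $s\to\infty$.
\end{theorem}

Thus $\mathcal F$ is the hard-wall counterpart of the Tracy--Widom law for momenta. Each wall contributes one factor $\tau$, and the fluctuations are of the order of $k_F$ itself. The closest relatives of \eqref{kernel} known to us are the hypergeometric kernels of Borodin and Deift \cite{BD}, which also lead to Painlev\'e VI. Our derivation of \eqref{pvi} follows their method.

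\subsubsection{Higher dimensions: the Fr\'echet law}

The pressure of the gas is $\varpi k_F^{d+2}$, where $\varpi=2\Omega_d/[(2\pi)^d(d+2)]$. Set
\[
p_*=\Big(\frac{\varpi\,|\partial\D|\,k_F^{d+2}}{3\pi}\Big)^{1/3}.
\]

\begin{theorem}\label{th:frechet}
Let $d\ge2$. Then $\Prob(p_{\max}\le xp_*)\to e^{-x^{-3}}$ for every $x>0$. The points $p_i/p_*$ converge in law to a Poisson process on $\R^d\setminus\{0\}$, whose intensity measure gives a test function $F$ the integral
\begin{equation}\label{intensity}
\frac{3}{2|\partial\D|}\int_{\partial\D}dS(x)\int_\R F\big(q\,\nu(x)\big)\,\frac{dq}{q^4}.
\end{equation}
\end{theorem}

Each of the fastest fermions therefore moves along the normal at a uniformly chosen point of the wall. Equation \eqref{mainmax} gives the large deviations of $p_{\max}$ below this typical scale.

\subsubsection{At the Fermi surface}

Let $P$ be the projection on the filled states, extended by zero outside $\D$. Let $M_s=P\,\one(|p|>sk_F)\,P$, where $p=-i\nabla$.

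\begin{theorem}\label{th:surface}
Let $d\ge1$. For every $f\in C^1[0,1]$ with $f(0)=0$,
\begin{equation}\label{widom}
\lim_{k_F\to\infty}\frac{\Tr f(M_1)}{N_w\ln k_F}=\mathcal I(f):=\frac1{2\pi}\int_\R f\Big(\frac1{2\cosh^2\pi\xi}\Big)\,d\xi .
\end{equation}
The number $n(1)$ of fermions outside the Fermi sphere is asymptotically Gaussian, with
\[
\langle n(1)\rangle\sim\frac{N_w\ln k_F}{2\pi^2},\qquad \operatorname{Var}n(1)\sim\frac{N_w\ln k_F}{3\pi^2}.
\]
Furthermore,
\begin{equation}\label{weyl}
N=\frac{\Omega_d|\D|}{(2\pi)^d}\,k_F^d+o\big(k_F^{d-1}\ln k_F\big).
\end{equation}
\end{theorem}

Formula \eqref{widom} is an analogue of the Landau--Widom and Widom--Sobolev formulas \cite{LW,Sobolev}, which govern the entanglement of free fermions. In those formulas both projections are explicit, whereas $P$ is the spectral projection of a rough billiard. Logarithmic laws for products of spectral projections, and their relation to the Carleman operator, are also known from Anderson's orthogonality catastrophe \cite{FP,GKMO}. There the scatterer and the energy are fixed, whereas here the number of channels diverges when $d\ge2$.

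Equation \eqref{weyl} expresses that the fermions outside the Fermi sphere and the holes inside it balance to leading order. It sharpens Courant's bound $O(k_F^{d-1}\ln k_F)$ \cite{Courant}. The logarithm can be removed for smooth walls \cite{Seeley,Ivrii}. For Lipschitz walls, two-term asymptotics are known for the heat trace \cite{Brown} and for Riesz means of positive order \cite{FL}, but we are not aware of an earlier proof of \eqref{weyl}. Like \cite{Brown,FL}, we use the fact that a Lipschitz wall has a tangent plane almost everywhere.

\medskip
Section \ref{sec:det} reduces the problem to operators on the wall. Section \ref{sec:flat} treats the flat wall and derives the Painlev\'e equation. Section \ref{sec:lip} compares a Lipschitz wall with a flat one in a single energy window. Section \ref{sec:regimes} combines the windows and completes the proofs.

\section{Determinantal structure in momentum space}\label{sec:det}

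\subsection{General framework}

Write $k=k_F\ge1$ and measure lengths in units of $1/k$. The box becomes $\D_k=k\D$, with boundary $\Gamma$, and the Fermi energy becomes $1$. Let $H=-\Delta+V_k$ be the Dirichlet Hamiltonian on $\D_k$, where $0\le V_k\le Ck^{-2}$. Denote its eigenvalues by $\lambda_j$ and its real normalized eigenfunctions by $\phi_j$. Let $H_0=-\Delta$ on $\R^d$. Functions on $\D_k$ are extended by zero. Then
\[
P=\one_{[0,1]}(H),\qquad M_s=P\,\one_{(s^2,\infty)}(H_0)\,P,
\]
and we also set $P_0=\one_{[0,1]}(H_0)$. The constants $C,c>0$ never depend on $k$ or $s$. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms. Note that $N\le e\Tr e^{-H}\le Ck^d$.

The Fourier transform of a Slater determinant is a Slater determinant. Andr\'eief's identity therefore gives $\langle\prod_i(1-F(p_i))\rangle=\det(1-PF(p)P)$ for bounded $F$. In particular,
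\begin{equation}\label{fcs}
\ln\big\langle\zeta^{\,n(s)}\big\rangle=\Tr f_\zeta(M_s),\qquad f_\zeta(x)=\ln\big(1+(\zeta-1)x\big).
\end{equation}
For $\zeta=0$ the left side is $\ln\Prob(n(s)=0)$. Since $\|\nabla u\|\le\|u\|$ on the range of $P$, we have
\begin{equation}\label{cheb}
0\le M_s\le s^{-2}.
\end{equation}

A \emph{test function} is an $f\in C^1[0,\infty)$ with bounded derivative and $f(0)=0$. In both parts of Theorem \ref{th:main}, \eqref{cheb} allows us to replace $f_\zeta$ by a test function which agrees with it on $[0,\frac12]$ and on the spectra of all the $M_s$ concerned. By Lidskii's theorem, $|\Tr f(X)-\Tr f(Y)|\le\|f'\|_\infty\|X-Y\|_1$ for positive trace class operators. Hence
\begin{equation}\label{cont}
|\Tr f(S^*S)-\Tr f(T^*T)|\le\|f'\|_\infty\,\|S-T\|_2\,\big(\|S\|_2+\|T\|_2\big).
\end{equation}

\subsection{A reminder on the Rellich identity}

Let $\gamma_0$ be the restriction to $\Gamma$, $\gamma_1=-\partial_\nu$ the inner normal derivative, and $\nabla_\Gamma$ the tangential gradient. We use the following classical result on Lipschitz domains; see \cite[Theorem 4.24]{McLean} and \cite{MS}. Suppose that $u\in H^1(\D_k)$, $\Delta u\in L^2(\D_k)$ and $\gamma_0u\in H^1(\Gamma)$. Then $\gamma_1u\in L^2(\Gamma)$, and for every smooth real vector field $X$ and every real $E$,
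\begin{align}
&\int_\Gamma X\!\cdot\!\nu\,\big(|\partial_\nu u|^2-|\nabla_\Gamma u|^2+E|u|^2\big)+2\re\big[(X\!\cdot\!\nabla_\Gamma\bar u)\,\partial_\nu u\big]\nonumber\\
&\quad=\int_{\D_k}2\re\big[(X\!\cdot\!\nabla\bar u)(\Delta+E)u\big]+2\re\sum_{i,l}\partial_iX_l\,\partial_iu\,\partial_l\bar u+(\operatorname{div}X)\big(E|u|^2-|\nabla u|^2\big).\label{rellichid}
\end{align}
A partition of unity gives a field $X^0\in C_c^\infty(\R^d)$ with $X^0\cdot\nu\ge c$ almost everywhere on $\partial\D$. Taking $X(x)=X^0(x/k)$, we obtain for $E\geq0$
\begin{equation}\label{rellich}
\|\gamma_1u\|^2\le C\Big(\|\nabla_\Gamma u\|_{L^2(\Gamma)}^2+k^{-1}\big(\|\nabla u\|^2+E\|u\|^2\big)+\|\nabla u\|\,\|(\Delta+E)u\|\Big).
\end{equation}

\subsection{Reduction to the wall}

Put $\psi_j=\gamma_1\phi_j$. The extension of $\phi_j$ by zero has a kink on the wall, and as distributions on $\R^d$,
\begin{equation}\label{kink}
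(H_0-\lambda_j)\phi_j=-\gamma_0^*\psi_j-V_k\phi_j .
\end{equation}
For $V=0$ this is the usual boundary representation of billiard eigenfunctions in momentum space \cite{BS}. For a function $\omega(E,\lambda)$, define $T[\omega]:L^2(\D_k)\to L^2(\R^d)$ by
\[
T[\omega]\phi_j=\omega(H_0,\lambda_j)\,\gamma_0^*\psi_j .
\]
If $J$ and $I$ are intervals at positive distance, write $T_{J,I}$ for the choice $\omega=\one_J(E)\one_I(\lambda)/(E-\lambda)$. When one of the two intervals lies in $[0,1]$, \eqref{kink} gives
\begin{equation}\label{verr}
\big\|\one_J(H_0)\one_I(H)+T_{J,I}\big\|_2^2\le\frac{\|\one_J(H_0)V_k\one_I(H)\|_2^2}{\operatorname{dist}(J,I)^2}\le\frac{Ck^{d-4}}{\operatorname{dist}(J,I)^2}.
\end{equation}

We introduce two operator-valued measures on $L^2(\Gamma)$, one for the free and one for the trapped motion, and a scalar measure:
\[
\mathsf A(J)=\gamma_0\one_J(H_0)\gamma_0^*,\qquad \mathsf B(I)=\sum_{\lambda_j\in I}|\psi_j\rangle\langle\psi_j|,\qquad m(J\times I)=\Tr\mathsf A(J)\mathsf B(I).
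\]
By definition, $\|T[\omega]\|_2^2=\iint|\omega|^2dm$.

\begin{lemma}\label{lem:apriori}
Let $E\ge1$. For intervals $I\subset[0,E]$ with $|I|\ge1/k$ and $J\subset[\frac12,E]$,
\begin{gather}
\|\mathsf B(I)\|\le C_E|I|,\qquad\|\mathsf B([0,E])\|\le CE^{3/2},\label{Bbound}\\
m(J\times I)\le C_E\,k^{d-1}|J|\,|I|,\label{mlocal}\\
m([0,E]\times[0,1])\le Ck^{d-1}E^{1/2},\qquad m([0,1]\times[0,E])\le Ck^{d-1}E^{3/2}.\label{mglobal}
\end{gather}
\end{lemma}

The first bound is a form of the boundary quasi-orthogonality of Barnett and Hassell \cite{BH}.

\begin{proof}
We have $\|\mathsf B(I)\|=\|\gamma_1\one_I(H)\|^2$. Let $u$ be a unit vector in the range of $\one_I(H)$, and let $E'\in I$. Then $\gamma_0u=0$, $\|\nabla u\|^2\le E$ and $\|(\Delta+E')u\|\le|I|+Ck^{-2}$. So \eqref{rellich} gives \eqref{Bbound}.

Next, $\Tr\mathsf A(J)=(2\pi)^{-d}|\Gamma|\,|\{p:p^2\in J\}|$. Together with \eqref{Bbound}, this gives \eqref{mlocal} and the second bound in \eqref{mglobal}.

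Finally, \eqref{Bbound} gives $\|\psi_j\|^2\le C/k$ for $\lambda_j\le1$, so $\Tr\mathsf B([0,1])\le Ck^{d-1}$. The area of $\Gamma$ inside any ball of radius $r$ is at most $Cr^{d-1}$. Schur's test, applied to the heat kernel, then gives $\|\mathsf A([0,E])\|\le e\|\gamma_0e^{-H_0/E}\gamma_0^*\|\le CE^{1/2}$. This proves the remaining bound.
\end{proof}

Summing \eqref{mglobal} over dyadic values of $E$ and using \eqref{verr}, we get
\begin{equation}\label{tail}
\|T_{(s^2,\infty),[0,1]}\|_2^2+\Tr M_s\le Ck^{d-1}s^{-3}\qquad(s^2\ge2).
\end{equation}

\section{Flat wall and connection with the Painlev\'e VI equation}\label{sec:flat}

\subsection{The kernel and its asymptotic behaviours}

For a half-space, $\mathsf A$ and $\mathsf B$ are multiplication operators in the tangential momentum $\eta\in\R^{d-1}$. Their densities with respect to the energy are
\begin{equation}\label{albe}
\alpha_\eta(E)=\frac{\one(E>\eta^2)}{2\pi\sqrt{E-\eta^2}},\qquad\beta_\eta(\lambda)=\frac{\sqrt{(\lambda-\eta^2)_+}}{\pi}.
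\end{equation}
The second is what one gets from the normal derivatives of the image kernel \eqref{images}. The flat analogue of $T_{(s^2,\infty),[0,1]}$ thus has the kernel $\sqrt{\alpha_\eta(E)\beta_\eta(\lambda)}/(E-\lambda)$, which vanishes unless $|\eta|<1$. In the variables $u=(E-\eta^2)/(s^2-\eta^2)$ and $v=(\lambda-\eta^2)/(s^2-\eta^2)$, it becomes the operator $S_t:L^2(0,t)\to L^2(1,\infty)$ with kernel
\begin{equation}\label{St}
S_t(u,v)=\frac1{\sqrt2\,\pi}\,\frac{(v/u)^{1/4}}{u-v},\qquad t=\frac{1-\eta^2}{s^2-\eta^2}.
\end{equation}

Since $\int_1^\infty u^{-1/2}(u-v)^{-1}du=2\varphi(v)$, we have $S_t^*S_t=\K_t$. The bound $v/u\le1$ and Hilbert's inequality give
\begin{equation}\label{Kbound}
0\le\K_t\le\frac12,\qquad\Tr\K_t\le\frac1{2\pi^2}\ln\frac1{1-t}.
\end{equation}
Moreover $\K(v,v)\sim\sqrt v/(3\pi^2)$ as $v\to0$. This proves the first half of \eqref{tauas}.

Let $\mathcal C_L$ be the Carleman operator on $L^2(1,L)$, with kernel $1/(x+y)$. It satisfies $\|\mathcal C_L\|_2^2\le\ln L$. In logarithmic variables it is the convolution with $1/(2\cosh\frac{\cdot}2)$, restricted to an interval of length $\ln L$. The Fourier transform of this function is $\pi/\cosh\pi\xi$. By the Kac--Murdock--Szeg\H o theorem \cite{KMS}, for every test function,
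\begin{equation}\label{kms}
\lim_{L\to\infty}\frac1{\ln L}\Tr f\Big(\frac{\mathcal C_L^2}{2\pi^2}\Big)=\mathcal I(f).
\end{equation}
For $f=f_\zeta$ one finds
\begin{equation}\label{Iz}
\mathcal I(f_\zeta)=\frac1{2\pi}\int_\R\ln\frac{\cosh2\pi\xi+\zeta}{\cosh2\pi\xi+1}\,d\xi=-\frac{\arccos^2\zeta}{4\pi^2}.
\end{equation}
Indeed, both sides vanish at $\zeta=1$, and their derivatives agree because $\int_\R(\cosh x+\cos\vartheta)^{-1}dx=2\vartheta/\sin\vartheta$.

Now let $t\to1$. Put $\delta=(1-t)/2$, $x=u-1+\delta$ and $y=1-\delta-v$. Then $x,y>\delta$, $u-v=x+y$ and $|(v/u)^{1/4}-1|\le x+y$. The part of $S_t$ outside the square $x,y<\frac12$ has bounded Hilbert--Schmidt norm. After a rescaling, $S_t$ therefore differs from $\mathcal C_L/(\sqrt2\pi)$, with $L=1/(1-t)$, by $O(1)$ in that norm. The second half of \eqref{tauas} follows from \eqref{cont}, \eqref{kms} and \eqref{Iz}.

By \eqref{Kbound} and dominated convergence, $\Psi_d$ is continuous in $s>1$, and for $\zeta\neq1$,
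\begin{equation}\label{Psias}
\Psi_d(s;\zeta)\sim\mathcal I(f_\zeta)\ln\frac1{s-1}\quad(s\to1),\qquad
N_w\Psi_d(s;\zeta)\sim(\zeta-1)\frac{\varpi|\partial\D|k^{d-1}}{3\pi s^3}\quad(s\to\infty).
\end{equation}
For the second relation we used
\begin{equation}\label{press}
\int\frac{d\eta}{(2\pi)^{d-1}}\int_0^1\beta_\eta(\lambda)\,d\lambda=\frac2{3\pi}\int_{|\eta|<1}(1-\eta^2)^{3/2}\frac{d\eta}{(2\pi)^{d-1}}=2\int_{|p|<1}p_d^2\,\frac{dp}{(2\pi)^d}=\varpi .
\end{equation}

\subsection{Derivation of the differential equation}

Let $\mathbf f(v)=\pi^{-1}\sqrt{1-\zeta}\,v^{1/4}(\varphi(v),1)^T$ and $\mathsf J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. The operator $\mathsf K=(1-\zeta)\K_t$ has the integrable kernel $\mathbf f(v)^T\mathsf J\mathbf f(v')/(v-v')$, and $1-\mathsf K$ is invertible by \eqref{Kbound}. Differentiation gives $\mathbf f'=\mathsf C\mathbf f$, where
\[
\mathsf C(v)=\frac{\mathsf C_0}v+\frac{\mathsf C_1}{v-1},\qquad
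\mathsf C_0=\begin{pmatrix}-\frac14&\frac12\\0&\frac14\end{pmatrix},\qquad
\mathsf C_1=\begin{pmatrix}0&-\frac12\\0&0\end{pmatrix}.
\]
The matrix $\mathsf N=\mathbf f(\mathsf J\mathbf f)^T$ satisfies $\mathsf N\mathbf f=0$ and $\mathsf N'=[\mathsf C,\mathsf N]$.

Set $\mathbf F=(1-\mathsf K)^{-1}\mathbf f$. It equals $v^{1/4}$ times a function analytic near $[0,t]$. We recall the standard facts on integrable operators \cite{IIKS,BD}. The resolvent $\mathsf K(1-\mathsf K)^{-1}$ has the kernel $\mathbf F(v)^T\mathsf J\mathbf F(v')/(v-v')$. The matrix
\[
Y(z)=1-\int_0^t\frac{\mathbf F(v)(\mathsf J\mathbf f(v))^T}{v-z}\,dv
\]
has determinant $1$, has the jump $Y_+=Y_-(1-2\pi i\mathsf N)$ on $(0,t)$, and satisfies $Y\mathbf f=\mathbf F$.

Because $\mathsf N'=[\mathsf C,\mathsf N]$, the matrix $\mathsf R=Y'Y^{-1}+Y\mathsf CY^{-1}$ has no jump. Near $0$ we have $Y=Y(0)+O(|z|^{1/2})$ and $Y'=O(|z|^{-1/2})$. Near $t$ we have $Y=\hat Y\,(1-\mathsf N\ln(z-t))$, with $\hat Y$ analytic. By Liouville's theorem,
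\[
\mathsf R(z)=\frac{\mathsf R_0}z+\frac{\mathsf R_1}{z-1}+\frac{\mathsf R_t}{z-t},\qquad \mathsf R_0+\mathsf R_1+\mathsf R_t=\mathsf C_0+\mathsf C_1,
\]
where $\mathsf R_j=Y(j)\mathsf C_jY(j)^{-1}$ for $j=0,1$, and $\mathsf R_t=-\mathbf F(t)(\mathsf J\mathbf F(t))^T$. The same argument gives $(\partial_tY)Y^{-1}=-\mathsf R_t/(z-t)$, whence the Schlesinger equations
\[
\partial_t\mathsf R_0=\frac{[\mathsf R_t,\mathsf R_0]}t,\qquad\partial_t\mathsf R_1=\frac{[\mathsf R_t,\mathsf R_1]}{t-1}.
\]

Put $x=\Tr\mathsf R_0\mathsf R_t$, $y=\Tr\mathsf R_1\mathsf R_t$ and $\Theta=\Tr\mathsf R_t[\mathsf R_0,\mathsf R_1]$. The derivative $-\partial_t\ln\tau$ is the resolvent kernel at $(t,t)$. Using $\mathbf F'=\mathsf R\mathbf F$ and $(\mathsf J\mathbf F(t))^T\mathsf R_t=0$, we find
\[
\partial_t\ln\tau=-(\mathsf J\mathbf F(t))^T\mathbf F'(t)=\frac xt+\frac y{t-1},\qquad\text{so that}\qquad\sigma=(t-1)x+ty .
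\]
The Schlesinger equations give $x'=\Theta/(t-1)$ and $y'=-\Theta/t$. Hence
\[
\sigma'=x+y,\qquad t(t-1)\sigma''=\Theta,\qquad x=t\sigma'-\sigma,\qquad y=\sigma+(1-t)\sigma' .
\]
We have $\Tr\mathsf R_1^2=\Tr\mathsf R_t^2=0$ and $\Tr\mathsf R_0^2=\Tr(\mathsf C_0+\mathsf C_1)^2=\frac18$, so $\Tr\mathsf R_0\mathsf R_1=-\sigma'$. For three traceless $2\times2$ matrices, $\Theta^2=-2\det(\Tr\mathsf R_i\mathsf R_j)$. Here this reads $\Theta^2=\frac14y^2+4xy\sigma'$, which is \eqref{pvi}. Up to a linear shift of $\sigma$, it is the Jimbo--Miwa form of Painlev\'e VI \cite{JM}, with local exponents $\pm\frac14$ at $0$ and $\infty$, and $0$ at $t$ and $1$.

The statements of Theorem \ref{th:pvi} about $p_{\max}$ now follow from \eqref{mainmax}, which is proved below, and from \eqref{tauas}.

\section{Lipschitz wall in a single energy window}\label{sec:lip}

In this section $k\to\infty$ along a sequence. We look at energies within $O(\epsilon)$ of the Fermi energy, in one of two cases:
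\[
\text{(I)}\quad\epsilon=1,\qquad\qquad\text{(II)}\quad\epsilon\to0\ \text{ and }\ k\epsilon\to\infty .
\]
Let $\epsilon_0\in\{0,1\}$ be the limit of $\epsilon$, and put
\[
h_0=\frac{H_0-1}\epsilon,\qquad h=\frac{H-1}\epsilon,\qquad\alpha^\circ_\eta(x)=\alpha_\eta(1+\epsilon_0x),\qquad\beta^\circ_\eta(y)=\beta_\eta(1+\epsilon_0y).
\]

\begin{proposition}\label{prop:window}
Let $J$ and $I$ be bounded intervals at positive distance. In case (I), assume that $J\subset(0,\infty)$ and $I=[-1,0]$. Let $T=T_{1+\epsilon J,\,1+\epsilon I}$, and let $T_\eta:L^2(I)\to L^2(J)$ have the kernel $\sqrt{\alpha^\circ_\eta(x)\beta^\circ_\eta(y)}/(x-y)$. Then, for every test function $f$,
\[
k^{1-d}\Tr f(T^*T)\to|\partial\D|\int\Tr f(T_\eta^*T_\eta)\,\frac{d\eta}{(2\pi)^{d-1}} .
\]
\end{proposition}

The proof occupies the rest of the section.

\subsection{Local symbols}

By the theorems of Rademacher and Lebesgue, almost every $x_0\in\partial\D$ is a point where the function defining the wall is differentiable, and a Lebesgue point of its gradient. Fix such a point, move it to the origin, and use coordinates $x=(x',x_d)$ with $e_d=-\nu(x_0)$. There is a bi-Lipschitz chart $\Phi$ of $\partial\D$, defined on a ball in $\R^{d-1}$, such that $\Phi(0)=0$ and $D\Phi(0)$ is the inclusion $\iota(y)=(y,0)$.

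The maps $\Phi_k(y)=k\Phi(y/k)$ are uniformly bi-Lipschitz charts of $\Gamma$. They converge to $\iota$ locally uniformly, and $D\Phi_k\to\iota$ locally in measure. Hence the Jacobian of $\Phi_k$ tends to $1$, and the inner normal to $e_d$, locally in measure. In any ball of radius $o(k)$ around the origin,
\begin{equation}\label{cone}
|x_d|\le o(1)|x'|\quad\text{on }\Gamma,\qquad x_d\ge-o(1)|x'|\quad\text{in }\D_k .
\end{equation}

For $g_k\in L^2(\Gamma)$ and $g\in L^2(\R^{d-1})$, write $g_k\to g$ if $g_k\circ\Phi_k\to g$ in $L^2$ and the norm of $g_k$ outside the chart tends to $0$. Every $g$ is such a limit, and inner products of convergent sequences converge.

We say that uniformly bounded operators $B=B_k$ on $L^2(\Gamma)$ have the \emph{symbol} $b(x_0,\eta)$ if, for almost every $x_0$,
\[
g_k\to g\quad\Longrightarrow\quad Bg_k\to b(x_0,-i\nabla)g .
\]
They have the \emph{weak symbol} $b$ if $\langle g'_k,Bg_k\rangle\to\langle g',b(x_0,-i\nabla)g\rangle$ whenever $g_k\to g$ and $g'_k\to g'$. It suffices to check either property for a dense set of limits, with one sequence for each. Symbols multiply, and in a product the leftmost factor may have only a weak symbol if a weak symbol is wanted. We write
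\[
\av b=\int_{\partial\D}dS(x_0)\int b(x_0,\eta)\,\frac{d\eta}{(2\pi)^{d-1}} .
\]

Two examples will be used.
\begin{itemize}
\item[(a)] For $W\in L^\infty(\partial\D)$, multiplication by $W(\cdot/k)$ has the symbol $W(x_0)$, by Lebesgue's theorem.
\item[(b)] Let $G\subset\partial\D$ be measurable. Let $K_k\to K$ be continuous functions converging locally uniformly on $\R^d$, with $|K_k(x-y)|\le C(1+|x-y|)^{-d}$ for $x,y\in kG$. The operator with kernel $\one_{kG}(x)K_k(x-y)\one_{kG}(y)$ is bounded by Schur's test. By (a) and dominated convergence, its symbol is $\one_G(x_0)$ times the Fourier transform of $K\circ\iota$. If $K$ is the kernel of $F(p)$, this Fourier transform is $\int F(\eta,q)\,dq/2\pi$.
\end{itemize}

The next lemma passes from symbols to traces.

\begin{lemma}\label{lem:trace}
Let $A\ge0$ be trace class, with symbol $a\geq0$ and $\av a<\infty$. Suppose that $k^{1-d}\Tr(WA)\to\av{Wa}$ for one function $W$ on $\partial\D$ with $c\le W\le C$. Let $B$ be uniformly bounded, and suppose that $BA$ has the weak symbol $ba$, with $b$ bounded. Then $k^{1-d}\Tr(BA)\to\av{ba}$.
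\end{lemma}

\begin{proof}
Let $\Pi$ have the kernel $(R^2/4\pi)^{(d-1)/2}e^{-R^2|x-y|^2/4}$, with $R\ge1$ fixed. By (b), its symbol is $\pi_R=e^{-\eta^2/R^2}$. If $Z$ has the weak symbol $z$, bounded convergence gives
\begin{equation}\label{coherent}
k^{1-d}\Tr(Z\Pi^2)=\int_{\partial\D}\big\langle\Pi(\cdot,kx_0),Z\,\Pi(\cdot,kx_0)\big\rangle\,dS(x_0)\to\av{z\pi_R^2}.
\end{equation}
Expand $\|W^{1/2}(1-\Pi^2)A^{1/2}\|_2^2=\Tr[(1-\Pi^2)W(1-\Pi^2)A]$. The hypothesis handles the term without $\Pi$, and \eqref{coherent} handles the other three. After division by $k^{d-1}$, the limit is $\av{Wa(1-\pi_R^2)^2}$, which tends to $0$ as $R\to\infty$.

Since $W\ge c$ and $\Tr A\le Ck^{d-1}$, the Cauchy--Schwarz inequality shows that $\limsup_kk^{1-d}\|A-A\Pi^2\|_1\to0$ as $R\to\infty$. Apply \eqref{coherent} to $Z=BA$ and let $R\to\infty$.
\end{proof}

\subsection{Trapped states: the wall as a mirror}

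For a real function $b$, put $B[b]=\epsilon^{-1}\int b\big((\lambda-1)/\epsilon\big)\,\mathsf B(d\lambda)$.

\begin{lemma}\label{lem:mirror}
Let $b\in C_c(\R)$. Then $B[b]$ is uniformly bounded. In case (I) it has the symbol $\int b\,\beta^\circ_\eta$. In case (II) the same convergence holds for all $g$ whose Fourier transform vanishes for $|\eta|>1$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to the Dirichlet-to-Neumann map.} Cut $[0,2]$ into intervals of length comparable to $\epsilon$, and $[2,\infty)$ into dyadic intervals. Then \eqref{Bbound} gives
\[
\|B[b]\|\le C\sup_y(1+y^2)|b(y)| .
\]
The proposed symbol obeys the same bound. In this weighted norm, every $b\in C_c(\R)$ is a limit of linear combinations of the Poisson kernels $b_w(y)=\im w/|y-w|^2$, $\im w>0$. Indeed, the functions $(1+y^2)b_w$ become the Poisson kernels of the disk under the Cayley transform. So it suffices to treat $b=b_w$.

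Let $z=1+\epsilon w$. For $g\in H^1(\Gamma)$, let $u_z$ solve $(-\Delta+V_k-z)u_z=0$ with $\gamma_0u_z=g$, and put $\Lambda(z)g=\gamma_1u_z$. Green's formula gives $\langle\phi_j,u_z\rangle=\langle\psi_j,g\rangle/(\lambda_j-z)$. The difference $u_z-u_{\bar z}$ lies in the domain of $H$, on which $\gamma_1$ is continuous by \eqref{rellich}. Therefore
\begin{equation}\label{imLambda}
B[b_w]\,g=\frac{\Lambda(z)g-\Lambda(\bar z)g}{2i}.
\end{equation}

\emph{Step 2: stability.} Let $u\in H^1(\D_k)$ satisfy $(-\Delta+V_k-z)u=F\in L^2$ and $\gamma_0u=g\in H^1(\Gamma)$. We claim that
\begin{equation}\label{stab}
\|\gamma_1u\|\le C\big(\|g\|_{H^1(\Gamma)}+\epsilon^{-1/2}\|F\|\big),
\end{equation}
and likewise with $\bar z$ in place of $z$. Put $Q=\|u\|\,\|F\|+\|g\|\,\|\gamma_1u\|$. Green's formula reads
\[
\|\nabla u\|^2+\langle u,(V_k-z)u\rangle=\langle u,F\rangle-\langle g,\gamma_1u\rangle .
\]
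Its imaginary and real parts give $\|u\|^2+\|\nabla u\|^2\le CQ/\epsilon$. Inserting this in the definition of $Q$, we get $Q\le C(\epsilon^{-1}\|F\|^2+\|g\|\,\|\gamma_1u\|)$.

Now use \eqref{rellich} with $E=1$. Since $k^{-1}\le\epsilon$ and $\|(\Delta+1)u\|\le\|F\|+C\epsilon\|u\|$, it gives
\[
\|\gamma_1u\|^2\le C\big(\|g\|_{H^1(\Gamma)}^2+Q+\epsilon^{-1}\|F\|^2\big).
\]
The bound on $Q$ then yields \eqref{stab}.

\emph{Step 3: beams.} Take $\hat g\in C_c^\infty(\R^{d-1})$, supported in $|\eta|<1$ in case (II). Define
\[
v_z(x)=\int\hat g(\eta)\,e^{i\eta\cdot x'+iq_z(\eta)x_d}\,\frac{d\eta}{(2\pi)^{d-1}},\qquad q_z=\sqrt{z-\eta^2},\quad\im q_z>0,
\]
and define $v_{\bar z}$ in the same way, so that $q_{\bar z}=-\overline{q_z}$. We have $(\Delta+z)v_z=0$ on all of $\R^d$. On the half-space $\epsilon x_d\ge-1$, both beams satisfy
\begin{gather}
\int_{\epsilon x_d\ge-1}\big(|v|^2+|\nabla v|^2\big)\le\frac C\epsilon,\label{beam1}\\
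|v(x)|+|\nabla v(x)|\le C(1+|x|)^{-d}\quad\text{if also }|x_d|\le c|x'| .\label{beam2}
\end{gather}
The first bound is Plancherel's theorem in $x'$, since $c\epsilon\le\im q\le C\epsilon$ on the support of $\hat g$.

For the second bound in case (I), the amplitude $\hat g\,e^{iqx_d}$ is bounded with all its $\eta$-derivatives, and we integrate by parts. In case (II), write $q=\pm\sqrt{1-\eta^2}+\epsilon q_1$, where $q_1$ has bounded derivatives and $\im q_1\ge c$. The amplitude $\hat g\,e^{i\epsilon q_1x_d}$ is again bounded with all its derivatives. The real phase $\eta\cdot x'\pm\sqrt{1-\eta^2}\,x_d$ has gradient at least $|x'|/2$ in modulus if $c$ is small. Integration by parts gives \eqref{beam2}.

\emph{Step 4: conclusion.} Let $\theta\in C_c^\infty(\R^d)$ be radial and equal to $1$ near $0$. Fix $R\ge1$ and put $U_z(x)=\theta(\epsilon x/R)v_z(x)$; define $U_{\bar z}$ likewise. Their supports have radius $O(R/\epsilon)=o(k)$. By \eqref{cone}, for large $k$, the part of $\D_k$ in these supports lies in $\epsilon x_d\ge-1$, and the part of $\Gamma$ lies in the region of \eqref{beam2}. Thus \eqref{beam1} gives
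\[
\epsilon^{-1/2}\|(-\Delta+V_k-z)U_z\|_{L^2(\D_k)}\le C/R+o(1),
\]
and the same holds for $\bar z$.

Put $\theta_R(y)=\theta(\epsilon_0\iota(y)/R)$. By \eqref{beam2} and dominated convergence, $U_z\circ\Phi_k$ and $U_{\bar z}\circ\Phi_k$ both tend to $\theta_Rg$ in $H^1(\R^{d-1})$. In particular, $g_k:=\gamma_0U_z$ satisfies $g_k\to\theta_Rg$ and $\|g_k-\gamma_0U_{\bar z}\|_{H^1(\Gamma)}\to0$. Apply \eqref{stab} to $u_z-U_z$ and $u_{\bar z}-U_{\bar z}$, where $u_z,u_{\bar z}$ have boundary value $g_k$. With \eqref{imLambda}, this gives
\[
\Big\|B[b_w]g_k-\frac{\gamma_1U_z-\gamma_1U_{\bar z}}{2i}\Big\|\le C/R+o(1).
\]
By dominated convergence again, $(\gamma_1U_z-\gamma_1U_{\bar z})/2i\to\theta_R\,r(-i\nabla)g$, where
\[
r(\eta)=\lim\re q_z=\re\sqrt{1+\epsilon_0w-\eta^2}=\int b_w\,\beta^\circ_\eta .
\]
The last equality is the Poisson formula. Let $R\to\infty$ and use the uniform boundedness of $B[b_w]$.
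\end{proof}

\subsection{Free states: removing the grazing directions}

Let $a\geq0$ be in $C_c^\infty(\R)$. In case (I), put $\tilde\gamma_0=\gamma_0$ and $\kappa=1$. The function $a(p^2-1)$ is smooth and compactly supported. By example (b), the operator
\[
A[a]=\epsilon^{-1}\tilde\gamma_0\,a(h_0)\,\tilde\gamma_0^*
\]
has the following properties:
\begin{equation}\label{Asymbol}
A[a]\ \text{ has the symbol }\ \kappa(x_0,\eta)\int a\,\alpha^\circ_\eta,\qquad k^{1-d}\Tr A[a]\to\Big\langle\!\!\Big\langle\kappa\int a\,\alpha^\circ_\eta\Big\rangle\!\!\Big\rangle .
\end{equation}
In case (II), $\alpha^\circ_\eta$ diverges at grazing incidence, $|\eta|=1$. We now define a modification $\tilde\gamma_0$ of $\gamma_0$ for which \eqref{Asymbol} still holds.

Fix a small $\rho>0$. By the theorems of Egorov and Lusin, there are finitely many disjoint compact sets $G_i\subset\partial\D$, covering all but an area $\rho$ of the wall, and unit vectors $\nu_i$, such that
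\begin{equation}\label{pieces}
|(x-y)\cdot\nu_i|\le\tfrac\rho4|x-y|\qquad(x,y\in G_i).
\end{equation}
Let $\chi_i(p)=\chi(p\cdot\nu_i)$. Here $\chi$ is smooth and even, takes values in $[0,1]$, vanishes on $[-\rho,\rho]$ and equals $1$ outside $[-2\rho,2\rho]$. Set
\[
\tilde\gamma_0=\sum_i\one_{kG_i}\,\gamma_0\,\chi_i(p).
\]
Plancherel's theorem at each point of $\Gamma$ gives, with $C$ independent of $\rho$,
\begin{equation}\label{grazing}
\|(\gamma_0-\tilde\gamma_0)\,a(h_0)\|_2^2\le C\rho\,\epsilon\,k^{d-1}.
\end{equation}

On $kG_i\times kG_l$, the kernel of $A[a]$ is
\[
\int e^{ip\cdot(x-y)}\chi_i(p)\chi_l(p)\,\frac1\epsilon\,a\Big(\frac{p^2-1}\epsilon\Big)\frac{dp}{(2\pi)^d}.
\]
\begin{itemize}
\item Let $i=l$. On each sphere $|p|=r$ with $r$ near $1$, the phase is stationary only for $p$ parallel to $x-y$. By \eqref{pieces}, such $p$ are at distance at least $\rho/2$ from the support of $\chi_i$. So the kernel is at most $C_\rho(1+|x-y|)^{-d}$, and example (b) applies.
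\item Let $i\ne l$, so that $|x-y|\ge c_\rho k$. These blocks are uniformly bounded, because $A[a]\ge0$ and its diagonal blocks are bounded. Stationary phase on the sphere, followed by one integration by parts in $|p|$, bounds the kernel by $C_\rho k^{-(d-1)/2}(k\epsilon)^{-1}$. Such a block therefore maps a bounded function with support of bounded area to a function of norm $O(1/k\epsilon)$. Its symbol is $0$.
\end{itemize}
The trace of $A[a]$ is the integral of the diagonal of its kernel. We conclude that \eqref{Asymbol} holds, with $\kappa=0$ outside $\bigcup_iG_i$ and
\[
\kappa(x_0,\eta)=\frac12\sum_\pm\chi_i\big(\eta,\pm\sqrt{1-\eta^2}\big)^2\qquad(x_0\in G_i,\ |\eta|<1).
\]
We have $0\le\kappa\le1$. At density points of $G_i$, \eqref{pieces} forces $\nu(x_0)=\pm\nu_i+O(\rho)$. Hence $\kappa\to1$ in measure on $\partial\D\times\{|\eta|<1\}$ as $\rho\to0$.

\subsection{Proof of Proposition \ref{prop:window}}

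Let $w(x,y)=\one_J(x)\one_I(y)/(x-y)$. Using smooth partitions of unity of small mesh, approximate it by a finite sum
\[
w'(x,y)=\sum_ia_i(x)b_i(y),
\]
with real $a_i,b_i\in C_c^\infty(\R)$ and $a_i\ge0$. We can arrange that $|w-w'|^2$ is bounded by a step function with arbitrarily small integral, supported in a small fixed neighbourhood of $J\times I$. Define
\[
T'=\frac1\epsilon\sum_ia_i(h_0)\,\gamma_0^*\gamma_1\,b_i(h),
\]
and let $T'_\eta$ have the kernel $\sqrt{\alpha^\circ_\eta\beta^\circ_\eta}\,w'$. By \eqref{mlocal}, $\limsup k^{1-d}\|T-T'\|_2^2$ is arbitrarily small. So is $\int\|T_\eta-T'_\eta\|_2^2\,d\eta$, because $\int\alpha^\circ_\eta(x)\beta^\circ_\eta(y)\,d\eta$ is bounded on that neighbourhood. By \eqref{cont}, it suffices to prove the proposition for $T'$ and $T'_\eta$.

Let $\tilde T$ be $T'$ with $\tilde\gamma_0$ in place of $\gamma_0$. Since $\|\gamma_1b_i(h)\|^2\le C\epsilon$, \eqref{grazing} gives $\|T'-\tilde T\|_2^2\le C\rho k^{d-1}$. For fixed $\rho$, the operator $\tilde T$ is uniformly bounded.

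For $n\geq1$, cyclicity of the trace writes $\Tr(\tilde T^*\tilde T)^n$ as a finite sum of terms
\[
\Tr(B_nA_n\cdots B_1A_1),
\]
where each $A_j$ has the form $A[a_ia_l]$ and each $B_j$ the form $B[b_ib_l]$. In case (II) the symbol of $A_j$ vanishes for $|\eta|>1$. So in both cases, by Lemma \ref{lem:mirror} and \eqref{Asymbol}, the symbol of $B_jA_j$ is the product of the two symbols. Apply Lemma \ref{lem:trace} with $A=A_1$ and $W=1$, and add up the terms. This gives
\[
k^{1-d}\Tr f(\tilde T^*\tilde T)\to\av{\Tr f(\kappa\,T_\eta'^*T'_\eta)}
\]
for $f(x)=x^n$. The limit extends to all test functions, by uniform polynomial approximation of $f'$ on a bounded interval. In case (II) we finally let $\rho\to0$, using \eqref{cont}.\qed

\section{The three regimes beyond the Fermi momentum}\label{sec:regimes}

The uniform statements of Theorem \ref{th:main} need only be checked along sequences with $k\to\infty$ on which $s$ has a limit in $[1,\infty]$. We treat the three possible cases in turn.

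\subsection{Momenta proportional to $k_F$}

Fix $s>1$. By \eqref{verr} and \eqref{cont}, we may replace $M_s$ by $T^*T$, where $T=T_{(s^2,\infty),[0,1]}$. By \eqref{tail}, the part of $T$ with energies above $E$ has squared Hilbert--Schmidt norm at most $Ck^{d-1}E^{-3/2}$. The corresponding part of the flat operator is $O(E^{-3/2})$ in the same sense, uniformly in $|\eta|<1$.

Apply case (I) of Proposition \ref{prop:window} to the remaining part, let $E\to\infty$, and use \eqref{St}. We obtain
\[
\frac{\Tr f(M_s)}{N_w}\to\frac1{\Omega_{d-1}}\int_{|\eta|<1}\Tr f\big(\K_{(1-\eta^2)/(s^2-\eta^2)}\big)\,d\eta .
\]
With $f=f_\zeta$, this is \eqref{main} and \eqref{mainmax} for fixed $s$. Their left sides are monotone in $s$, and $\Psi_d$ is continuous and non-zero. So they also hold when $s$ tends to a limit in $(1,\infty)$.

\subsection{Close to the Fermi surface}\label{sec:surface}

\subsubsection{Summing over scales}

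Let $s\to1$ with $s\geq1$. Put $\delta=s^2-1+1/k$ and $\ell=\ln(1/2\delta)$, so that $\ell\to\infty$. We show that, for every test function,
\begin{equation}\label{loglaw}
\frac{\Tr f(M_s)}{N_w\,\ell}\to\mathcal I(f).
\end{equation}

Raising the threshold $s^2$ to $1+\delta$ changes $M_s$ in trace norm by at most
\[
\|\one_{(s^2,1+\delta]}(H_0)\one_{\D_k}\|_2^2\le Ck^{d-1}.
\]
Write $x=E-1$ and $y=1-\lambda$. By \eqref{verr}, and by \eqref{mglobal} summed over dyadic scales, $-\one_{(1+\delta,\infty)}(H_0)P$ differs by $O(k^{d-1})$ in squared Hilbert--Schmidt norm from
\[
T=T[\omega],\qquad\omega=\frac{\one(\delta<x\le\frac12)\,\one(0\le y\le\frac12)}{x+y}.
\]
Since $x>\delta\ge1/k$, the function $(x+y)^{-2}$ varies by a bounded factor on cells of size $O(1/k)$. So \eqref{mlocal} allows us to bound $dm$ by $Ck^{d-1}dx\,dy$ when we integrate this function over rectangles whose $y$-side has length at least $1/k$. In particular, $\|T\|_2^2\le Ck^{d-1}\ell$.

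Fix $L\ge2$. Put $r=\lfloor\ell/\ln L\rfloor$ and $\epsilon_j=L^j\delta$. For $0\le j<r$, let $T_j$ be the part of $T$ with both $x$ and $y$ in $(\epsilon_j,\epsilon_{j+1}]$. For every $a>0$,
\[
\int_a^\infty\!\!\int_0^a\frac{dy\,dx}{(x+y)^2}=\ln2 .
\]
Each block thus misses at most $2\ln2$ of the integral over its range of $x$, and the range $\epsilon_r<x\le\frac12$ contributes at most $\ln L$. Hence
\[
\Big\|T-\sum_jT_j\Big\|_2^2\le Ck^{d-1}(r+\ln L).
\]
The $T_j$ have mutually orthogonal initial spaces and mutually orthogonal ranges. By \eqref{cont},
\begin{equation}\label{blocks}
\limsup\ \frac1{N_w\ell}\Big|\Tr f(M_s)-\sum_{j=0}^{r-1}\Tr f(T_j^*T_j)\Big|\le\frac C{\sqrt{\ln L}} .
\end{equation}

Each term of the sum is $O(N_w\ln L)$. Along any choice of indices with $j\to\infty$ and $r-j\to\infty$, we have $k\epsilon_j\to\infty$ and $\epsilon_j\to0$. Case (II) of Proposition \ref{prop:window} then applies. In that case $\alpha^\circ_\eta\beta^\circ_\eta=\one(|\eta|<1)/2\pi^2$, so
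\[
N_w^{-1}\Tr f(T_j^*T_j)\to\Tr f\big(\mathcal C_L^2/2\pi^2\big).
\]
Since this holds for every such choice of indices, the average over $j$ has the same limit. Letting $L\to\infty$ in \eqref{blocks} and using \eqref{kms}, we obtain \eqref{loglaw}.

Together with \eqref{Psias}, this proves \eqref{main} when $s\to1$. Taking $s=1$ proves \eqref{widom}. By \eqref{fcs}, $n(1)$ is distributed as a sum of independent Bernoulli variables whose parameters are the eigenvalues of $M_1$. Its mean and variance follow from $\mathcal I(x)=1/(2\pi^2)$ and $\mathcal I(x-x^2)=1/(3\pi^2)$. The variance diverges, so Lindeberg's theorem gives the Gaussian limit.

\subsubsection{Holes and Weyl's law}

The mean number of holes inside the Fermi sphere is $n_{\rm h}=\|P_0\,\one_{(1,\infty)}(H)\|_2^2$. Since $P+\one_{(1,\infty)}(H)=\one_{\D_k}$, we have the exact identity
\begin{equation}\label{balance}
N-\frac{\Omega_d|\D|}{(2\pi)^d}k^d=\|P\|_2^2-\|P_0\one_{\D_k}\|_2^2=\Tr M_1-n_{\rm h}.
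\end{equation}

Repeat the preceding argument with $f(x)=x$ and $\delta=1/k$, in the variables $x=1-E$ and $y=\lambda-1$. Removing the shell $x\le\delta$ changes $n_{\rm h}$ by $O(k^{d-1})$. Estimate \eqref{verr} applies, since now $J\subset[0,1]$. The region where $x>\frac12$ or $y>\frac12$ contributes $O(k^{d-1})$, by the second bound in \eqref{mglobal}. The blocks obey the same bounds as before, and by Proposition \ref{prop:window} they have the same limit. Hence
\[
n_{\rm h}\sim\frac{N_w\ln k}{2\pi^2}\sim\Tr M_1 .
\]
Now \eqref{balance} gives \eqref{weyl}. This completes the proof of Theorem \ref{th:surface}.

\subsection{Far tail}

\subsubsection{The pressure on the wall}

Let $A=\mathsf B([0,1])$. By \eqref{Bbound}, it can be approximated in norm by the operators $B[b]$ of case (I). So, by Lemma \ref{lem:mirror}, it has the symbol $a=\int_0^1\beta_\eta(\lambda)\,d\lambda$. We check the hypothesis of Lemma \ref{lem:trace} with $W=X^0\cdot\nu$.

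Sum \eqref{rellichid} over the filled states, with $u=\phi_j$, $E=\lambda_j$ and $X=X^0(\cdot/k)$. The left side is $\Tr(WA)$. The first term on the right is $O(k^{-2})$ for each state. So is the third, since an integration by parts turns it into
\[
\int(\operatorname{div}X)V_k\phi_j^2+\phi_j\,\nabla(\operatorname{div}X)\cdot\nabla\phi_j .
\]

For the second term, write
\[
\nabla P-\nabla P_0\one_{\D_k}=\nabla(1-P_0)P-\nabla P_0\one_{(1,\infty)}(H).
\]
By Section \ref{sec:surface} and \eqref{tail}, the right side has squared Hilbert--Schmidt norm $O(k^{d-1}\ln k)=o(k^d)$. We may therefore replace $\nabla P$ by $\nabla P_0\one_{\D_k}$. As $\nabla P_0$ is the convolution with a fixed $L^2$ function, this gives
\[
k^{-d}\sum_{\lambda_j\le1}\int(\partial_iX^0_l)(x/k)\,\partial_i\phi_j\,\partial_l\phi_j\,dx\to\int_\D\partial_iX^0_l\ \int_{|p|<1}p_ip_l\,\frac{dp}{(2\pi)^d}.
\]
By \eqref{press} and the divergence theorem,
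\[
k^{1-d}\Tr(WA)\to\varpi\int_\D\operatorname{div}X^0=\varpi\int_{\partial\D}W\,dS=\av{Wa},
\]
as required.

\subsubsection{The Poisson limit}

Let $s\to\infty$ at any rate. Take $F\ge0$ in $C_c^\infty(\R^d\setminus\{0\})$, and put
\[
G(p)=|p|^{-4}F(p),\qquad B=s^{-1}\gamma_0\,G(p/s)\,\gamma_0^* .
\]
We insert \eqref{kink} in $\Tr PF(p/s)P$. On the support of $F(p/s)$ we have $(p^2-\lambda_j)^{-2}=|p|^{-4}(1+O(s^{-2}))$. The potential contributes $O(k^{d-4}s^{-4})$ in squared Hilbert--Schmidt norm, as in \eqref{verr}. Using \eqref{tail} for the cross term, we get
\begin{equation}\label{FBA}
s^3\Tr PF(p/s)P=\Tr(BA)+o(k^{d-1}).
\end{equation}

The kernel of $B$ is $s^{d-1}\check G(s(x-y))$, where the inverse Fourier transform $\check G$ is a Schwartz function. So $B$ is uniformly bounded by Schur's test. Let $g,g'\in C_c(\R^{d-1})$, transport them to $\Gamma$ by $\Phi_k$, and let $j_k$ be the Jacobian of $\Phi_k$. Then
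\[
\langle g'_k,Bg_k\rangle=\iint\overline{g'(y+\xi/s)}\,g(y)\,\check G\Big(\int_0^1D\Phi_k(y+t\xi/s)\,\xi\,dt\Big)\,j_k(y+\xi/s)\,j_k(y)\,dy\,d\xi .
\]
For fixed $\xi$, the argument of $\check G$ tends to $\iota(\xi)$ in $L^1_{\rm loc}(dy)$. Its modulus is at least $c|\xi|$, since $\Phi_k$ is bi-Lipschitz. By dominated convergence, $B$ has the weak symbol
\[
\int\check G(\iota(\xi))\,d\xi=\int_\R G\big(q\nu(x_0)\big)\frac{dq}{2\pi}.
\]
Lemma \ref{lem:trace} and \eqref{FBA} now yield
\begin{equation}\label{density}
\frac{s^3}{k^{d-1}}\Tr PF(p/s)P\to\frac\varpi{2\pi}\int_{\partial\D}dS(x)\int_\R F\big(q\nu(x)\big)\frac{dq}{q^4}.
\end{equation}

Approximate the indicator of $1<|p|<R$ from above and below, and use \eqref{tail} to let $R\to\infty$. This gives
\[
\Tr M_s\sim\frac{\varpi|\partial\D|k^{d-1}}{3\pi s^3}.
\]
By \eqref{cheb}, $\Tr f_\zeta(M_s)=(\zeta-1)(1+O(s^{-2}))\Tr M_s$. Comparison with \eqref{Psias} proves \eqref{main} and \eqref{mainmax} for $s\to\infty$. The proof of Theorem \ref{th:main} is complete.

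For $d\ge2$ we have $p_*/k\to\infty$. The choice $s=xp_*/k$ gives $\Tr M_s\to x^{-3}$, and hence the Fr\'echet law. Finally, take $s=p_*/k$ and $0\le F<1$. Then $\|PF(p/s)P\|\le Cs^{-2}$ by \eqref{cheb}, so that, in the original units for the $p_i$,
\[
-\ln\Big\langle\prod_i\big(1-F(p_i/p_*)\big)\Big\rangle=(1+o(1))\Tr PF(p/s)P .
\]
By \eqref{density}, this converges to \eqref{intensity}. The generating functionals thus converge to that of the Poisson process, which proves Theorem \ref{th:frechet}.

\section{Conclusion}

Beyond the Fermi sphere, the counting statistics of a Fermi gas in a hard box are, to leading order, those of $N_w$ independent one-dimensional walls. Each wall is described by the Painlev\'e VI function $\tau$. For $d=1$ there are two of them, and $\tau^2$ is the law of the largest momentum. For $d\ge2$ their number diverges. The behaviour of $\tau$ at $t=0$ then gives the Fr\'echet law, and the whole function gives the large deviations. In every dimension, its behaviour at $t=1$ gives the logarithmic law at the Fermi surface.

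One endpoint remains open. Letting $\zeta\to0$ after $k_F\to\infty$ in \eqref{main} gives
\[
\Prob(p_{\max}\le k_F)\le k_F^{-(1/16-o(1))N_w}.
\]
We expect this bound to be sharp, but we have not proved it, since \eqref{widom} does not exclude a few eigenvalues of $M_1$ very close to $1$. This is the reason for the restriction $s\ge s_0$ in \eqref{mainmax}. It would also be natural to extend the results to finite temperature and to the singular walls $V(x)\sim x^{-\gamma}$ of \cite{LLMS}.

\end{document}
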